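# Lower Bounds on the Number of Projections for Testing High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the design has rank $s$, the random projection test of Liu, Zhao and Huang (2023) recovers the power of the F-test from $s$ matrix–vector products. We ask how many products can be saved by any randomized test that multiplies the design, on either side, by $k$ vectors chosen adaptively in $q$ rounds. The errors are normal with unknown variance, $\rho=s/n$ is bounded away from one, and the nonzero squared singular values of the design lie in a known interval $[1,K]$. For fixed designs and local alternatives, with $qk=o(s)$ and $k/q\to\infty$, we find the asymptotic minimax power exactly. It equals the level when $\tanh^2(q\operatorname{artanh}K^{-1/2})\le\rho$, and whenever it is nontrivial, a Chebyshev version of the F-test attains it. For Gaussian random designs, we give upper and lower bounds that meet as $\rho\to0$. Finally, when $K\gg s^{9/2}$, no test with $s-2$ products has nontrivial worst-case local power, so at most one projection can be saved.

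*Key words and phrases:* Chebyshev polynomial, condition number, hypothesis testing, linear model, minimax power, random projection.

## 1. Introduction

In a regression with very many covariates, the cost of a test is often dominated by multiplications with the design matrix. It is therefore useful to know how much power a given number of multiplications can deliver. We study this question in the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1.1}$$

where $X$ is $n\times p$, $\epsilon$ is independent of $X$, $\sigma$ is unknown, and $p$ may be far larger than $n$. The hypotheses are

$$H_0:\beta=0\quad\text{versus}\quad H_1:\beta\ne0. \tag{1.2}$$

Zhong and Chen (2011) and Cui, Guo and Zhong (2018) tested (1.2) using U-statistics related to $\|X^\top y\|^2$. These tests lose power when the signal lies in directions of small variance. Following Lopes, Jacob and Wainwright (2011), Liu, Zhao and Huang (2023) applied the F-test to $XP_k$, where $P_k$ is a random $p\times k$ matrix and $k$ is proportional to $n$. Once $k$ reaches the rank of $X$, this random projection (RP) test is unaffected by the condition number. Li, Kim and Wei (2020) proved rate optimality of the same statistic when $k$ is of the order of an intrinsic dimension, and Liu, Shang and Cheng (2018) studied the projection dimension needed by a kernel test. In these works, the projections are drawn before the data are seen.

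Lower bounds for adaptive products have been developed in numerical linear algebra. Braverman et al. (2020) showed that estimating the least eigenvalue of a Wishart matrix takes a number of products proportional to its dimension. Sun et al. (2021) treated exact rank testing, with no restriction on conditioning. Chewi et al. (2024) reduced adaptive algorithms to block Krylov algorithms and then matched spectral moments. Building on this, Dereziński, Epperly and Meyer (2026) determined the cost of solving linear systems to within a factor of about four. These bounds do not determine the power available for (1.2), because a test need not solve a linear system, and the noise in $y$ and the unknown $\sigma$ both affect the answer.

We prove two lower bounds for designs of rank at most $s$ and condition number at most $K$, with $s/n$ bounded away from one. The first gives the exact asymptotic minimax local power over fixed designs for $k$ products in $q$ rounds, provided $qk=o(s)$ and $k/q\to\infty$. It shows that below an explicit number of rounds, the data are useless in the worst case. The second allows any number of rounds and as many as $s-2$ products. It shows that for a polynomially large $K$, the RP test is within one product of optimal. The block Krylov reduction and the use of an unexplored Gaussian block come from the works just cited. The main new steps are an exchange of variance between eigenspaces that loses no constant, and a comparison of two nearly singular Gaussian ensembles that remains valid until only a $2\times2$ block is unexplored.

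Section 2 defines the class of tests and the statistic that attains the first bound. Section 3 states the main results, and Section 4 treats partial coefficients. Section 5 evaluates the efficiency formula, and Section 6 concludes. All proofs are in the Appendix.

## 2. Test Statistic

For $1\le q\le k$, a **$(q,k)$-test** observes $y$ and an independent random seed, and then works in $q$ rounds. In each round, it chooses vectors $u\in\mathbb R^n$ and $v\in\mathbb R^p$ as measurable functions of everything seen so far, and receives the products $X^\top u$ and $Xv$. It may use $k$ products in total. All other computation is free. The RP test is a $(1,k)$-test, and every adaptive test with $k$ products is a $(k,k)$-test.

For $K>1$, let $\mathcal X(s,K)$ be the set of designs of rank at most $s$ for which the nonzero eigenvalues of $XX^\top$ lie in $[1,K]$. With $T_q$ the Chebyshev polynomial of degree $q$, put

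$$T=T_q\Big(\frac{K+1}{K-1}\Big),\qquad f(a)=\frac{1}{T+1}\Big\{T-T_q\Big(\frac{K+1-2a}{K-1}\Big)\Big\}.$$

Then $f(0)=0$ and $e_q(K)\le f\le1$ on $[1,K]$, where

$$e_q(K)=\frac{T-1}{T+1}=\tanh^2\big(q\operatorname{artanh}K^{-1/2}\big). \tag{2.1}$$

As in classical Chebyshev iteration, $f(XX^\top)$ approximates the hat matrix. The map $x\mapsto\tanh(q\operatorname{artanh}x)$ is concave on $[0,1)$. Hence $Ke_q(K)$ is nondecreasing in $K$, and $e_q(K)\le q^2/K$.

Our statistic is

$$R(y)=\frac{y^\top f(XX^\top)y}{\|y\|^2}. \tag{2.2}$$

It is computed from the norms of $y,\ X^\top y,\ XX^\top y,\ldots$ using $q$ products. For $q=1$, it is the statistic of Goeman, van de Geer and van Houwelingen (2006).

Draw $B=\lfloor k/q\rfloor-1$ independent vectors $z_b\sim N(0,I_n)$, and reject $H_0$ when

$$1+\#\{b:R(z_b)\ge R(y)\}\le\alpha(B+1). \tag{2.3}$$

This Monte Carlo test is a $(q,k)$-test. By exchangeability, it has level $\alpha$ for every $X$ and $\sigma$.

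## 3. Main Results

The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. All other quantities, including $K$ and the signal strength $\lambda$, may depend on $n$.

**Assumption 1.** $s\to\infty$, $p\ge s$, and $\rho=s/n$ is bounded away from one.

**Assumption 2.** $0<\lambda=O(\sqrt s)$.

**Assumption 3.** $qk=o(s)$.

### 3.1. Asymptotic power function

We first record the benchmark. If $X$ has rank at most $s$ and $P_s$ is Gaussian, then $XP_s$ and $X$ almost surely have the same column space. After this space is enlarged to dimension $s$ if necessary, the RP statistic has a noncentral F-distribution. Under Assumptions 1–2, its power at $\|X\beta\|^2=\lambda\sigma^2$ is

$$\Psi_n^{RP}=\Phi\Big(-z_\alpha+\lambda\sqrt{\frac{1-\rho}{2s}}\Big)+o(1). \tag{3.1}$$

With $\lambda=n\beta^\top\Sigma\beta/\sigma^2$, where $\Sigma$ is the covariance of the covariates, this is the expression in Corollary 1 of Liu, Zhao and Huang (2023).

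**Remark 1.** Our class is the case of their tail eigenvalue condition in which the tail vanishes. The condition as printed is too weak to give (3.1) in general. For example, it holds when $\sigma=1$, $p=n^4$, $\Sigma$ is a projection of rank $n^2$, and $\beta$ lies in its range with $\|\beta\|^2=n^{-1/2}$. The fraction of $\beta^\top\Sigma\beta$ retained by $k<n$ projections then has mean $k/n^2\to0$, so their Theorem 2 gives limiting power $\alpha$. Our impossibility results apply to every class that contains ours.

Define

$$d_n=\frac{\lambda\{e_q(K)-\rho\}_+}{\sqrt{2s(1-\rho)}}.$$

**Theorem 1.** *Suppose Assumptions 1–2 hold, $k/q\to\infty$, and $\liminf d_n>0$. Then the test (2.3) has power at least $\Phi(-z_\alpha+d_n)-o(1)$, uniformly over $X\in\mathcal X(s,K)$ and $\|X\beta\|^2\ge\lambda\sigma^2$.*

### 3.2. Minimax power

Let

$$\Psi_n^*=\sup_\phi\ \inf\big\{E\phi:\ X\in\mathcal X(s,K),\ \|X\beta\|^2\ge\lambda\sigma^2\big\}.$$

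The supremum is over all $(q,k)$-tests that have level $\alpha$ for every $X\in\mathcal X(s,K)$ and $\sigma>0$.

**Theorem 2.** *Under Assumptions 1–3, $\Psi_n^*\le\Phi(-z_\alpha+d_n)+o(1)$. If also $k/q\to\infty$, then*

$$\Psi_n^*-\Phi\left(-z_\alpha+\frac{\lambda\big\{\tanh^2(q\operatorname{artanh}K^{-1/2})-\rho\big\}_+}{\sqrt{2s(1-\rho)}}\right)\to0. \tag{3.2}$$

Within this range, only the number of rounds matters. The threshold at $e_q(K)=\rho$ is caused by the unknown variance: below it, a suitably placed signal cannot be told apart from an increase in $\sigma^2$.

### 3.3. Gaussian random designs

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors. Let $\mathcal S(s,K)$ be the set of covariance matrices of rank at most $s$ with nonzero eigenvalues in $[1,K]$. Define $\Psi_n^G$ in the same way as $\Psi_n^*$, with $\Sigma\in\mathcal S(s,K)$ and alternatives $n\beta^\top\Sigma\beta\ge\lambda\sigma^2$. Level and power are now averaged over $X$.

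**Theorem 3.** *Suppose Assumptions 1–2 hold and $K\ge2$.*

*(i) Under Assumption 3,*
$$\Psi_n^G\le\Phi\Big(-z_\alpha+\frac{\lambda e_q(K)}{\sqrt{2s}}\Big)+o(1).$$

*(ii) If $k/q\to\infty$, then, with $K_\rho=K(1+\sqrt\rho)^2/(1-\sqrt\rho)^2$,*
$$\Psi_n^G\ge\Phi\Big(-z_\alpha+\frac{\lambda\{e_q(K_\rho)-\rho\}_+}{\sqrt{2s(1-\rho)}}\Big)-o(1).$$

*The two bounds agree asymptotically when $\rho\to0$.*

The next result needs neither Assumption 2 nor Assumption 3. In particular, it covers alternatives in which the covariates explain half of the variance of the response.

**Theorem 4.** *Suppose Assumption 1 holds, $1\le\lambda=O(n)$, $k\le s-2$, and*

$$\frac{\lambda s^4}{(s-k)^2}=o(K).$$

*Then $\Psi_n^G\to\alpha$ and $\Psi_n^*\to\alpha$, whatever the number of rounds.*

### 3.4. Asymptotic relative efficiency

Liu, Zhao and Huang (2023) measure asymptotic relative efficiency (ARE) by the squared ratio of the shifts inside $\Phi$. In the setting of (3.2), the best worst-case efficiency relative to the RP test is

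$$ARE=\Big[\frac{\{e_q(K)-\rho\}_+}{1-\rho}\Big]^2. \tag{3.3}$$

Their competitor, the test of Cui, Guo and Zhong (2018), has a power formula with shift $n\beta^\top\Sigma^2\beta/\{\sigma^2\sqrt{2\operatorname{tr}(\Sigma^2)}\}$. Over our alternatives, this is at least $\lambda/(K\sqrt{2s})$. Since $e_1(K)=1/K$, Theorem 3(i) shows that no one-round test with $o(s)$ products improves on that guarantee.

**Corollary 1.** *Suppose Assumption 1 holds, $\lambda\asymp\sqrt s$, and $K\ge2$. Consider adaptive tests with $k$ products, for either fixed or Gaussian designs. If $k/\sqrt K\to\infty$, some test has worst-case power at least $\Psi_n^{RP}-o(1)$. Every test has worst-case power at most $\alpha+o(1)$ in each of the following cases:*

*(a) $k=o(\min\{\sqrt K,\sqrt s\})$;*

*(b) $K\gg s^{5/2}$ and $\limsup k/s<1$;*

*(c) $K\gg s^{9/2}$ and $k\le s-2$.*

Thus, for $K=O(s)$, the critical order of the number of products is $\sqrt K$, far below the $s$ used by the RP test. For $K\gg s^{9/2}$, the minimax power rises from $\alpha$ to at least (3.1) between $k=s-2$ and $k=s$.

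## 4. Testing Partial Regression Coefficients

Consider $y=X_1\beta_1+X_2\beta_2+\epsilon$ and the hypothesis $\beta_2=0$. The matrix $X_1$ is known, has rank $p_1$, and may include an intercept. Only products with $X_2$ and $X_2^\top$ are counted. Let the columns of $N$ form an orthonormal basis of the orthogonal complement of the column space of $X_1$. Define the minimax power over $N^\top X_2\in\mathcal X(s,K)$ and $\|N^\top X_2\beta_2\|^2\ge\lambda\sigma^2$, with $\beta_1$ unrestricted under both hypotheses.

**Corollary 2.** *Theorem 2 holds for this problem, with $\rho=s/(n-p_1)$ in its assumptions and conclusions.*

## 5. Numerical Illustration

Table 1 evaluates the limit (3.3) and does not report simulations. Here $q_0$ is the largest number of rounds with $ARE=0$, and $q_{0.9}$ is the smallest with $ARE\ge0.9$.

Table 1. Critical numbers of rounds.

| $\rho$ | $q_0$ ($K=10^2$) | $q_{0.9}$ ($K=10^2$) | $q_0$ ($K=10^4$) | $q_{0.9}$ ($K=10^4$) |
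|---|---|---|---|---|
| 0.2 | 4 | 23 | 48 | 228 |
| 0.4 | 7 | 25 | 74 | 243 |
| 0.5 | 8 | 26 | 88 | 252 |

## 6. Conclusion

For low-rank designs with normal errors, the condition number governs how far the cost of the RP test can be reduced. When $K=o(s^2)$, a vanishing fraction of its products gives the same local power. When $K\gg s^{9/2}$, at most one product can be saved.

We have not determined the order of the required number of products for $s\ll K\lesssim s^{5/2}$, or the exact constant for Gaussian designs when $\rho$ stays positive. The test (2.3) also needs a known eigenvalue interval for its power guarantee, although not for its level.

## Appendix: Proofs

Throughout, $C$ denotes an absolute constant and TV denotes total variation distance.

### A.1. Proof of Theorem 1

Take any sequence of alternatives, and set $\sigma=1$ by scale invariance. Put

$$\mu=X\beta,\quad \bar f=\frac{\operatorname{tr}f(XX^\top)}{n},\quad A=f(XX^\top)-\bar fI,\quad \tau^2=2\operatorname{tr}A^2,\quad M=\mu^\top A\mu.$$

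Write $e=e_q(K)$. For large $n$, we have $0<\bar f\le\rho<e$. Also, $\|A\|\le1$, $\tau^2\le2n\bar f(1-\bar f)$, and $M\ge(e-\bar f)\|\mu\|^2$. The function $x\mapsto(e-x)/\sqrt{x(1-x)}$ is decreasing, so

$$\frac M\tau\ge\frac{d_n\|\mu\|^2}{\lambda},\qquad M\ge d_n\sqrt{2s(1-\rho)}\to\infty. \tag{A.1}$$

On the column space of $X$, the eigenvalues of $A$ lie in $[0,1]$. Hence $\|A\mu\|^2\le M$ and $\mu^\top A\epsilon=o_P(M)$. It follows that

$$\frac{n\{R(y)-\bar f\}}{\tau}=\frac{n\{1+o_P(1)\}}{n+\|\mu\|^2}\cdot\frac{\epsilon^\top A\epsilon+M\{1+o_P(1)\}}{\tau}, \tag{A.2}$$

where $\epsilon^\top A\epsilon/\tau$ has mean zero and variance one. Pass to a subsequence on which $M/\tau\to d\in(0,\infty]$.

If $d=\infty$, then (A.1) shows that (A.2) is at least $\{1+o_P(1)\}\min\{M/(2\tau),\,nd_n/(2\lambda)\}$, which diverges. The standardized $R(z_b)$ are identically distributed and tight, and $B\to\infty$. Thus the power tends to one.

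If $d<\infty$, then (A.1) gives $\tau\to\infty$ and $\|\mu\|^2=o(n)$. By Lyapunov's theorem, (A.2) converges to $N(d,1)$ and each standardized $R(z_b)$ converges to $N(0,1)$. Since $B\to\infty$, the power tends to $\Phi(-z_\alpha+d)$. Finally, $d\ge\limsup d_n$ along the subsequence. ∎

### A.2. Three lemmas

Put $a_{-1}=0$ and $a_l=\{K+1-(K-1)\cos(\pi l/q)\}/2$ for $0\le l\le q$. The index $-1$ counts as odd.

**Lemma 1.** *There are positive weights $w_{-1},\ldots,w_q$ such that $\sum_l(-1)^lw_lg(a_l)=0$ for every polynomial $g$ of degree at most $q$, and*

$$\sum_{l\text{ even}}w_l=1,\qquad\sum_{l\ge1\text{ odd}}w_l=e_q(K),\qquad w_{-1}=1-e_q(K).$$

*Proof.* The divided difference on these $q+2$ increasing nodes annihilates such polynomials, and its coefficients alternate in sign. Normalize the even weights to sum to one. The polynomial $f$ equals $0$ at $a_{-1}$, $e_q(K)$ at the even nodes, and $1$ at the other odd nodes. Take $g=f$ and then $g=1$. ∎

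Let $X_0$ be an $n\times p$ matrix and $y_0$ a random vector. Let $O_1,O_2$ be Haar orthogonal matrices, and let $g_1,\ldots,g_k\in\mathbb R^n$ and $g_1',\ldots,g_k'\in\mathbb R^p$ be standard normal. All these random objects are independent. Regard the vectors as elements of $\mathbb R^n\oplus\mathbb R^p$, and set

$$J=\begin{pmatrix}0&X_0\\X_0^\top&0\end{pmatrix},\qquad \mathcal G=\big(x^\top J^jx':\ x,x'\in\{y_0,g_i,g_i'\},\ 0\le j\le2q\big).$$

The next lemma is a version of the reduction of Chewi et al. (2024) that counts rounds exactly.

**Lemma 2.** *For every $(q,k)$-test $\phi$, there is a function $\tilde\phi$ with values in $[0,1]$, not depending on the law of $y_0$, such that $E\phi(O_1X_0O_2^\top,O_1y_0)=E\tilde\phi(\mathcal G)$.*

*Proof.* Generate $O_1$ and $O_2$ only as they are needed. Suppose $O_i$ has been generated on a subspace $\mathcal L_i$. Conditionally on the past, it is a uniformly distributed isometry from $\mathcal L_i^\perp$ to $(O_i\mathcal L_i)^\perp$. The following two operations enlarge $\mathcal L_i$ and preserve this property.

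(a) To evaluate $O_ix$ for $x\notin\mathcal L_i$, normalize the component of $x$ orthogonal to $\mathcal L_i$. Map it to a uniform unit vector of $(O_i\mathcal L_i)^\perp$, using auxiliary randomness.

(b) To evaluate $O_i^\top u$ for $u\notin O_i\mathcal L_i$, normalize the component of $u$ orthogonal to $O_i\mathcal L_i$. As its preimage, take the normalized projection onto $\mathcal L_i^\perp$ of the first unused Gaussian vector on that side.

Begin by applying (a) to $y_0$. In each round, apply (b) to all the queries, multiply their preimages by $J$, and apply (a) to the results. This gives the test's observations their correct law.

By induction, after round $t$, the spaces $\mathcal L_i$ have orthonormal bases that are linear combinations of the vectors $J^jx$ with $j\le t$ and $x\in\{y_0,g_i,g_i'\}$. Updating the coefficients of these bases and their images requires only inner products of such vectors, which are entries of $\mathcal G$. The decision is therefore a function of $\mathcal G$, the seed and the auxiliary randomness. Averaging over the last two defines $\tilde\phi$. ∎

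Now suppose $X_0X_0^\top$ is diagonal, equal to $a_l$ on a block of size $r_l=\nu_l+2k$, where $\nu_l\ge6$ and $-1\le l\le q$. Let $Q_v$ be the law of $\mathcal G$ when the blocks of $y_0$ are independent $N(0,v_lI_{r_l})$.

**Lemma 3.** *Suppose $v_l,v_l'\ge1$ and $\sum_l\nu_l(v_l-v_l')a_l^j=0$ for $0\le j\le q$, where $0^0=1$. Then*

$$\mathrm{TV}(Q_v,Q_{v'})^2\le Ck\sum_l(v_l-v_l')^2.$$

*Proof.* Condition on the $g_i$ and $g_i'$. In block $l$, choose a $2k$-dimensional subspace containing the $l$th blocks of all $g_i$ and $X_0g_i'$. Let $\xi_l$ be the coordinates of $y_0$ in this subspace, and let $W_l$ be the squared norm of the rest of its $l$th block.

The entries of $\mathcal G$ that are linear in $y_0$ depend only on the $\xi_l$. The nonzero quadratic entries are $\sum_la_l^j(\|\xi_l\|^2+W_l)$ for $j\le q$. By hypothesis, $\mathcal G$ is therefore the same function, under $v$ and $v'$, of the independent variables

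$$\xi_l\sim N(0,v_lI_{2k}),\qquad W_l-\nu_lv_l\sim v_l(\chi^2_{\nu_l}-\nu_l).$$

These are scale families. Their Fisher informations for $v_l$ are $k/v_l^2$ and $I_{\nu_l}/v_l^2$, where

$$I_\nu=E\Big\{1+\frac{(W-\nu)(\nu-2-W)}{2W}\Big\}^2,\qquad W\sim\chi^2_\nu.$$

The identity $E\{h(W)/W^2\}=Eh(\chi^2_{\nu-4})/\{(\nu-2)(\nu-4)\}$ gives $I_\nu\le C$ for $\nu\ge6$. For such $\nu$, the square root of the $\chi^2_\nu$ density, extended by zero, is absolutely continuous with a square-integrable derivative. The moving support therefore causes no difficulty.

Integrating the $L^2$ derivative of the joint root density along the segment from $v$ to $v'$ bounds the squared $L^2$ distance between the root densities by $\frac14(k+C)\sum_l(v_l-v_l')^2$. This distance dominates TV. ∎

We also use a standard fact. Consider testing independent $N(0,1)$ variables against independent $N(0,1+\delta_i)$ variables, where $\max_i|\delta_i|\to0$ and $D^2=\sum_i\delta_i^2/2=O(1)$. By Taylor expansion and Lyapunov's theorem, the null log-likelihood ratio is asymptotically $N(-D^2/2,D^2)$. The Neyman–Pearson lemma and Le Cam's third lemma then give, for every level-$\alpha$ test,

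$$\text{power}\le\Phi(-z_\alpha+D)+o(1). \tag{A.3}$$

### A.3. Proof of Theorem 2

Write $e=e_q(K)$. If $e<\rho$, decrease $K$ until $e=\rho$. This shrinks the class and leaves $d_n=0$. We may thus assume $e\ge\rho$.

*The design.* Fix $\eta\in(0,1/4)$, and put $\lambda'=(1+\eta)\lambda$. Choose

$$\nu_l=\lceil\eta sw_l\rceil+6\quad(l\text{ even}),\qquad \nu_l=\lceil(1-2\eta)sw_l/e\rceil+6\quad(l\ge1\text{ odd}),$$

and let block $-1$ contain the remaining coordinates. For large $n$, Assumption 3 gives

$$\sum_{l\ge0}r_l\le(1-\eta)s+(q+1)(2k+7)\le s-2k.$$

Hence such an $X_0$ exists, all its rotations lie in $\mathcal X(s,K)$, and $\nu_{-1}\ge n-s$. Set $t_l=\lambda'w_l/\nu_l$. Then

$$\max_lt_l=O(\lambda/s),\qquad k\sum_lt_l^2=O(qk/s)\to0. \tag{A.4}$$

*The alternative.* Let $y_0=\mu+\epsilon$ with $\sigma=1$. Here $\mu$ has independent $N(0,t_l)$ coordinates on the even blocks and vanishes elsewhere, so it lies in the column space of $X_0$. By (A.4) and Assumption 3, $\|\mu\|^2$ has mean $\lambda'\{1+o(1)\}$ and variance $O(\lambda^2/s)$. Thus

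$$\|\mu\|^2/\lambda'\to1\quad\text{in probability}. \tag{A.5}$$

The block variances of $y_0$ are $v_l^{\rm ev}=1+t_l1\{l\text{ even}\}$. By (A.5) and Lemma 2, the worst-case power of any test $\phi$ is at most $E_{v^{\rm ev}}\tilde\phi+o(1)$.

*The exchange.* Put $v_l^{\rm od}=1+t_l1\{l\text{ odd}\}$. Then $\nu_l(v_l^{\rm ev}-v_l^{\rm od})=(-1)^l\lambda'w_l$. Lemmas 1 and 3, together with (A.4), give

$$E_{v^{\rm ev}}\tilde\phi=E_{v^{\rm od}}\tilde\phi+o(1).$$

*The null.* Take $\beta=0$ and $\sigma^2=1+\lambda'/n$. Under this null, $\tilde\phi$ is a randomized level-$\alpha$ test based on $y_0$. Apply (A.3) to it, with alternative $v^{\rm od}$. Because $\sum_{l\text{ odd}}r_lt_l\ge\lambda'$,

$$2D^2\le\sum_lr_l\Big(t_l1\{l\text{ odd}\}-\frac{\lambda'}n\Big)^2\le\sum_{l\text{ odd}}r_lt_l^2-\frac{\lambda'^2}{n}.$$

By (A.4) and the choice of $\nu_l$,

$$\sum_{l\text{ odd}}r_lt_l^2\le\lambda'^2\Big\{\frac{e^2}{(1-2\eta)s}+\frac{(1-e)^2}{n-s}\Big\}+o(1). \tag{A.6}$$

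Finally,

$$\frac{e^2}{s}+\frac{(1-e)^2}{n-s}-\frac1n=\frac{(e-\rho)^2}{s(1-\rho)}.$$

Since $\lambda^2=O(s)$, we obtain $D^2\le d_n^2+O(\eta)+o(1)$. Letting $n\to\infty$ and then $\eta\to0$ proves the first assertion.

For (3.2), use Theorem 1 on subsequences where $d_n$ stays away from zero. Where $d_n\to0$, use the test that rejects with probability $\alpha$. ∎

### A.4. Proof of Theorem 3

**Lemma 4.** *Let $\theta$ lie in the column space of a matrix $\Gamma$. Let $y\sim N(0,I_n)$, and let $Z$ be an independent standard Gaussian matrix. Then $X=(Z+y\theta^\top)\Gamma$ and $y$ follow the Gaussian design model, with*

$$\Sigma=\Gamma^\top(I+\theta\theta^\top)\Gamma,\qquad\beta^\top\Sigma\beta/\sigma^2=\|\theta\|^2.$$

*Proof.* The pairs $(x_i,y_i)$ are independent and jointly normal. Choose $\beta$ with $\Gamma\beta=\theta/(1+\|\theta\|^2)$. Then $\Sigma\beta=\Gamma^\top\theta=\operatorname{Cov}(x_i,y_i)$. Moreover, $\beta^\top\Sigma\beta=\|\theta\|^2/(1+\|\theta\|^2)$ and $\sigma^2=1-\beta^\top\Sigma\beta$. ∎

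*Part (i).* Construct $X_0$, $t_l$ and $\mu$ as in A.3, with $s^2$ rows and with $K_0=K/(1+\eta)$ in place of $K$. The preliminary decrease of $K$ is omitted. Apply Lemma 4 with $\Gamma=O_1X_0O_2^\top$ and $\theta=O_1\mu/\sqrt n$.

We have $\Gamma^\top\Gamma\preceq\Sigma\preceq(1+\|\theta\|^2)\Gamma^\top\Gamma$. By (A.5), with probability tending to one, $\Sigma\in\mathcal S(s,K)$ and $n\|\theta\|^2\ge\lambda$. The choice $\theta=0$ gives a null distribution in the class.

Put $\hat y=y/\|y\|$, $y'=Z^\top\hat y+\|y\|\theta$, and $Z_\perp=(I-\hat y\hat y^\top)Z$. Then

$$X=(\hat yy'^\top+Z_\perp)\Gamma.$$

Given $y$, the matrix $Z_\perp$ is independent of $(\Gamma,y')$ and can be included in the seed. Each product with $X$ then costs one product with $\Gamma$ in the same round. Conditionally on $y$, the test is therefore a $(q,k)$-test for the data $(\Gamma,y')$.

The vector $O_1^\top y'$ is conditionally independent of $(O_1,O_2)$. Its block variances are $1$ under the null and $1+ct_l1\{l\text{ even}\}$ under the prior, where $c=\|y\|^2/n\to1$ in probability. Lemmas 1–3 replace the latter by $1+ct_l1\{l\text{ odd}\}$, at a cost of $o(1)$.

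The law of $y$ is the same under both hypotheses, and the expansion behind (A.3) is unchanged because $c\to1$. Thus (A.3) applies, and (A.6) gives

$$2D^2=\sum_{l\text{ odd}}r_lt_l^2\le\lambda'^2\Big\{\frac{e_q(K_0)^2}{(1-2\eta)s}+\frac1{s^2-s}\Big\}+o(1).$$

Since $e_q(K_0)\le(1+\eta)e_q(K)$, letting $\eta\to0$ proves (i).

*Part (ii).* With probability at least $1-2\exp(-t^2/2)$, the singular values of an $n\times r$ standard Gaussian matrix, $r\le s$, lie within $\sqrt s+t$ of $\sqrt n$ (Davidson and Szarek (2001)). Take $t=n^{1/4}$. Uniformly over $\Sigma\in\mathcal S(s,K)$, with probability tending to one,

$$\frac{X}{\sqrt n-\sqrt s-n^{1/4}}\in\mathcal X\big(s,\{1+o(1)\}K_\rho\big),\qquad\|X\beta\|^2\ge(1-n^{-1/4})\,n\beta^\top\Sigma\beta. \tag{A.7}$$

Apply Theorem 1 conditionally on $X$, or use the trivial test where the shift tends to zero. Because $e_q(K)$ decreases and $Ke_q(K)$ does not, a factor $1+o(1)$ in $K$ changes $e_q(K)$ by $o(1)$. This proves (ii) and the final assertion. ∎

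### A.5. Proof of Theorem 4

Let $F$ be an $s\times s$ standard Gaussian matrix, $b$ the first coordinate vector, and $\omega=\|F^{-\top}b\|$. Then $1/\omega$ is the distance from the first column of $F$ to the span of the others, so it is distributed as $|N(0,1)|$. Let $A_t=\{t/2<1/\omega\le t\}$.

**Lemma 5.** *Suppose a randomized algorithm makes $k\le s-2$ adaptive products with $F$ or $F^\top$. For $0<t'\le t\le1$, the laws of its observations given $A_t$ and given $A_{t'}$ differ in TV by at most $Cts/(s-k)$.*

*Proof.* Fix the seed, and first work under the unconditioned law of $F$.

*Step 1: elimination.* With each query, we reveal one row and one column in suitable orthonormal bases. The unexplored part is then a standard Gaussian $m\times m$ block $F_m$, independent of the past. Initially, $F_s=F$. The next query can be answered from one product $F_mv$ or $F_m^\top u$ with a unit vector, which we choose arbitrarily if the query is redundant.

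For a right query $v$, write $F_mv=\chi u$ with $\chi>0$ and $\|u\|=1$, and also reveal $F_m^\top u$. For a left query $u$, write $F_m^\top u=\chi v$ in the same way, and also reveal $F_mv$. In bases starting with $u$ and $v$, the two cases give, respectively,

$$F_m=\begin{pmatrix}\chi&h^\top\\0&F_{m-1}\end{pmatrix},\qquad F_m=\begin{pmatrix}\chi&0\\h&F_{m-1}\end{pmatrix}.$$

By rotation invariance, $\chi^2\sim\chi_m^2$, $h\sim N(0,I_{m-1})$, the response direction is uniform, and $F_{m-1}$ is standard Gaussian. These four objects are independent given the past.

We maintain a representation

$$F^{-\top}b=\gamma_m+L_mF_m^{-\top}b_m,$$

where $(\gamma_m,L_m,b_m)$ is determined by the revealed data and starts at $(0,I,b)$. In the new bases, split off the first column and coordinate as $L_m=(\ell,L')$ and $b_m=(c,b'^\top)^\top$. Solving the block triangular system gives $\gamma_{m-1}=\gamma_m+c\ell/\chi$ and

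$$(L_{m-1},b_{m-1})=\begin{cases}(L',\ b'-ch/\chi)&\text{for a right query},\\ (L'-\ell h^\top/\chi,\ b')&\text{for a left query}.\end{cases}$$

*Step 2: second moments.* Let $S_m=\|L_m\|_F^2\|b_m\|^2/m$, where $\|\cdot\|_F$ is the Frobenius norm, and let $m\ge3$. In either case, one of the two squared norms loses a uniformly random direction, which multiplies it by $(m-1)/m$ in expectation. Conditionally on that direction, the other is multiplied in expectation by at most $E(\|h\|^2/\chi^2)=(m-1)/(m-2)$. Hence

$$E(S_{m-1}\mid\text{past})\le\frac{m-1}{m-2}S_m.$$

The increment $c\ell/\chi$ is linear in the uniform direction. It therefore has conditional mean zero and conditional second moment at most $S_m/(m-2)$. Since $S_s=1$, at the final size $m=s-k\ge2$ we obtain

$$ES_m\le\frac{s-1}{m-1},\qquad E\|\gamma_m\|^2\le\sum_{i=m+1}^s\frac{s-1}{(i-1)(i-2)}\le\frac{s-1}{m-1}. \tag{A.8}$$

*Step 3: conditioning.* Given the revealed data, $F_m^{-\top}b_m=\|b_m\|U/|\xi|$, where $U$ is uniform on the sphere and $|\xi|$ is an independent $|N(0,1)|$ variable. Let $\mathcal T$ consist of the revealed data and $U$. Put $a=\|b_m\|\|L_mU\|$ and $g=\|\gamma_m\|$. Then $Ea^2=ES_m$ and $\big|\omega-a/|\xi|\big|\le g$. With $c_0=\sqrt{2/\pi}$, we claim that

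$$\big|P(\omega\ge1/t\mid\mathcal T)-c_0ta\big|\le Ct^2(a^2+g^2). \tag{A.9}$$

If $tg\le1/2$, the probability lies between the two values $P\{|\xi|\le ta/(1\pm tg)\mid\mathcal T\}$. The claim then follows from $|P(|\xi|\le x)-c_0x|\le x^2$. If $tg>1/2$, the left side is at most $1+ta\le4t^2g^2+2t^2ag$.

Apply (A.9) at $t$ and $t/2$, subtract, and use (A.8). This gives

$$E\Big|\frac{P(A_t\mid\mathcal T)}{c_0t/2}-a\Big|\le\frac{Cts}{m}.$$

The density of $\mathcal T$ given $A_t$, relative to its unconditioned law, is $P(A_t\mid\mathcal T)/P(A_t)$. Since $P(A_t)=(c_0t/2)\{1+O(t)\}$, this density is within $Cts/m$ of $a$ in $L^1$. The same holds for $t'$, and the triangle inequality completes the proof. ∎

We next bound the singular values of $F$ given $A_t$. Let $u$ be a unit normal to the last $s-1$ columns, and let $\zeta$ be the coordinate of the first column along $u$. The event $A_t$ constrains only $\zeta$. Replacing $\zeta$ by an independent $\tilde\zeta\sim N(0,1)$ gives a standard Gaussian matrix $\tilde F$, and

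$$F=\{I+(\zeta/\tilde\zeta-1)uu^\top\}\tilde F.$$

Both $\|\tilde F\|$ and $\|\tilde F^{-1}\|$ are $O_P(\sqrt s)$ (Edelman (1988)). Thus, given $A_t$ and uniformly in $t\le1$,

$$\|F\|=O_P(\sqrt s),\qquad\|F^{-1}\|=O_P(\sqrt s/t). \tag{A.10}$$

Now put

$$\delta=\Big\{\frac{\lambda s^4}{K(s-k)^2}\Big\}^{1/6}\to0,\qquad t=\frac{\delta(s-k)}s,\qquad t'=\frac{\delta t}{\sqrt\lambda},\qquad\kappa^2=\frac{s}{\delta t'^2}.$$

Apply Lemma 4 with $\Gamma=\kappa F$ and $\theta=\delta tn^{-1/2}F^{-\top}b$, and append $p-s$ zero columns. The nonzero part of the design is

$$X=\kappa\big(ZF+\delta tn^{-1/2}yb^\top\big).$$

The pair $(Z,y)$ is independent of $F$ and can be included in the seed. Each product with $X$ costs one product with $F$. By Lemma 5, the rejection probabilities given $A_t$ and given $A_{t'}$ differ by at most $C\delta$.

We have $n\|\theta\|^2=\delta^2t^2\omega^2$. This lies in $[\lambda,4\lambda]$ on $A_{t'}$ and is at most $4\delta^2$ on $A_t$, so $\|\theta\|=O(1)$ in both cases. By (A.10), under either conditioning, $\|\Gamma^{-1}\|^2=O_P(\delta)$ and $\|\Sigma\|=O_P(\kappa^2s)=O_P(\delta K)$. Hence both $\Gamma^\top\Gamma$ and $\Sigma$ lie in $\mathcal S(s,K)$ with probability tending to one.

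Given $A_{t'}$, the data therefore follow an alternative in the class with probability tending to one. For each $F\in A_t$, their Kullback–Leibler divergence from the null with the same $\Gamma$ and $\theta=0$ is $n\|\theta\|^2/2\le2\delta^2$. By Pinsker's inequality, the rejection probability given $A_t$ is at most the size of the test plus $o(1)$. The same bound follows for the worst-case power. The trivial test attains $\alpha$, so $\Psi_n^G\to\alpha$.

For fixed designs, run this argument with $2\lambda$ and $c_1K$, where $c_1>0$ is a small constant. By (A.7), the rescaled design lies in $\mathcal X(s,K)$ with probability tending to one, and the alternatives satisfy $\|X\beta\|^2\ge\lambda\sigma^2$ with probability tending to one. A fixed-design test of level $\alpha$ thus has size at most $\alpha+o(1)$ in this Gaussian problem, where its worst-case power is smaller by at most $o(1)$. Hence $\Psi_n^*\to\alpha$. ∎

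### A.6. Proofs of the corollaries

For Corollary 1, suppose $k/\sqrt K\to\infty$ and take $q=\lceil(k\sqrt K)^{1/2}\rceil$. Then $k/q\to\infty$, and both $e_q(K)$ and $e_q(K_\rho)$ tend to one. Theorems 1 and 3(ii) give the first assertion. Case (a) follows from Theorems 2 and 3(i) with $q=k$, because $e_k(K)\le k^2/K$. Cases (b) and (c) follow from Theorem 4. ∎

For Corollary 2, attainability follows by working with $(N^\top X_2,N^\top y)$. For the converse, use the construction of A.3 in dimension $n-p_1$, with $X_2=NX$. There, $\sigma^2<2$ under both hypotheses for large $n$. Give $X_1\beta_1$ an isotropic normal prior of variance $2-\sigma^2$ on the column space of $X_1$. The projection of $y$ onto that space then has the same law under both hypotheses and is independent of the other data. It can be included in the seed, and A.3 applies. ∎

## References

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. In *Conference on Learning Theory*. arXiv:1911.02212.

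Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. *Journal of the ACM* **71**.

Cui, H., Guo, W. and Zhong, W. (2018). Test for high-dimensional regression coefficients using refitted cross-validation variance estimation. *The Annals of Statistics* **46**, 958–988.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications* **9**, 543–560.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *Journal of the Royal Statistical Society, Series B* **68**, 477–493.

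Li, Y., Kim, I. and Wei, Y. (2020). Randomized tests for high-dimensional regression: A more efficient and powerful solution. In *Advances in Neural Information Processing Systems*. arXiv:2010.01289.

Liu, C., Zhao, X. and Huang, J. (2023). New tests for high-dimensional linear regression based on random projection. *Statistica Sinica* **33**, 475–498.

Liu, M., Shang, Z. and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.

Lopes, M., Jacob, L. and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. In *Advances in Neural Information Processing Systems*, 1206–1214.

Sun, X., Woodruff, D. P., Yang, G. and Zhang, J. (2021). Querying a matrix through matrix-vector products. *ACM Transactions on Algorithms* **17**.

Zhong, P. S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. *Journal of the American Statistical Association* **106**, 260–274.
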